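# Decompression faster than free diffusion in a harmonic trap with bounded stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped Brownian particle in a one-dimensional harmonic trap of non-negative stiffness cannot be decompressed faster than it diffuses freely. We determine how far auxiliary coordinates can push this limit. They share the bath and the friction coefficient $\gamma$ of the particle, start in an equilibrium state of our choice, and must be returned to it uncorrelated with the particle. The joint potential is harmonic, with principal stiffnesses in $[0,\kappa_{\max}]$. For a decompression from $\kappa_{\rm i}$ to $\kappa_{\rm f}$, with $\kappa_{\max}\ge2\kappa_{\rm i}$, we prove three results. First, we find the exact minimum time for each number of coordinates when $\kappa_{\max}=\infty$. Second, if this number is unrestricted, the minimum time is asymptotic to $t_*=\pi\gamma/\sqrt{\kappa_{\rm f}\kappa_{\max}}$ whenever $t_*$ is much shorter than the free diffusion time. Third, for durations $t_{\rm f}$ much longer than $t_*$ and much shorter than the free diffusion time, the least irreversible work over any number of coordinates is asymptotic to $(\pi^2/6)k_BT\gamma^2(\kappa_{\rm f}^{-2}-\kappa_{\rm i}^{-2})/t_{\rm f}^2$. In this window, an inverse square law replaces the usual $1/t_{\rm f}$ law.

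## I. Introduction

A trapped colloidal particle can be taken from one equilibrium state to another in much less than its relaxation time, provided that the stiffness of the trap follows a suitable protocol [1,2]. It is then natural to ask for the fastest protocol and, at fixed duration $t_{\rm f}$, for the one that requires the least work.

Consider a decompression that takes the dimensionless variance of the position from $1$ to $Y=\kappa_{\rm i}/\kappa_{\rm f}>1$. Two reference quantities are

$$
W_{\rm u}=\frac{(\sqrt Y-1)^2}{t_{\rm f}},\qquad t_{\rm free}=\frac{Y-1}{2}. \tag{1}
$$

The first is the least irreversible work when the stiffness is unconstrained [3,4]. Attaining it at short times requires a repulsive potential. Plata, Guéry-Odelin, Trizac and Prados [5] solved the problem under the experimental constraint $0\le\kappa\le\kappa_{\max}$. They showed that the target is inaccessible for $t_{\rm f}<t_{\rm free}$, the time needed with the trap switched off, and that $\kappa_{\max}$ has no effect on decompression.

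Bounded stiffness has since been studied with inertia [6]. The free diffusion limit can also be avoided by shaking the trap at random, which acts as a hotter bath [7]. For several overdamped coordinates, Abiuso *et al.* [8] showed that the unconstrained optimum between commuting covariance matrices involves no rotation. Extra coordinates are therefore useless when repulsive potentials are allowed. Closest to our setting, Patrón, Plata and Prados [9] studied minimum times between steady states of a two-dimensional gyrator with bounded controls, and found instantaneous connections in the limit of infinite compression.

Here we keep the task, the bath and the constraint of Ref. [5], but let the trap couple the particle to $d-1$ auxiliary coordinates. For $d\le3$ these may be its own transverse directions. They must be restored exactly, so they form a catalyst in the strong sense used for quantum Gaussian operations [10]. To our knowledge, this problem has not been considered before.

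We obtain the following results for harmonic traps with $\kappa_{\max}\ge2$, in units of $\kappa_{\rm i}$. Minimum values are understood as infima.

1. For $d\ge2$ and $\kappa_{\max}=\infty$, the minimum time is

$$
t_d^{\min}=\frac12\min\left\{\frac Yd,\ \frac{Y-1}{d-1}\right\}. \tag{2}
$$

2. For unrestricted $d$ and finite $\kappa_{\max}$, the minimum time obeys

$$
t_\infty^{\min}\sim t_*\equiv\pi\sqrt{Y/\kappa_{\max}}\qquad\text{as } t_*/t_{\rm free}\to0. \tag{3}
$$

3. For unrestricted $d$, the minimum irreversible work obeys

$$
W_{\rm irr}^*\sim W_0\equiv\frac{\pi^2}{6}\,\frac{Y^2-1}{t_{\rm f}^2}\qquad\text{as } \frac{t_*}{t_{\rm f}}\to0,\quad \frac{t_{\rm f}}{t_{\rm free}}\to0. \tag{4}
$$

Equations (22) and (23) below give two-sided bounds, which show that these limits are uniform in $Y$ and $\kappa_{\max}$.

Several of our tools come from elsewhere. Shifting a ladder of auxiliary states recalls embezzlement [11], and turning a distribution by tight transverse confinement is a classical version of Zeno dragging [12]. The rotation in Sec. IV is a known solution of Montgomery's isoholonomic problem [13,14]. Appendix B adapts the associated inequality, proved by Sönnerborn [15], to the holonomy of Gaussian transport studied by Abdelgalil and Georgiou [16]. Our comparison with a reversed shift is inspired by the trace estimates of Berger and Shaw [17].

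Section II states the control problem and gives two tools. Section III treats a fixed number of coordinates and Sec. IV an arbitrary number. The phase diagram and the work are discussed in Sec. V, and Sec. VI contains our conclusions. The appendices prove the lower bounds in Eqs. (2) and (4).

## II. The control problem

### A. Statement

We measure stiffness in units of $\kappa_{\rm i}$, time in units of $\gamma/\kappa_{\rm i}$ and energy in units of $k_BT$. The position $x\in\mathbb R^d$ undergoes overdamped motion in the potential $x^TK(t)x/2$. Its distribution is a centred Gaussian whose covariance satisfies

$$
\dot\Sigma=2-K\Sigma-\Sigma K. \tag{5}
$$

Scalars stand for multiples of the identity, and matrix inequalities refer to quadratic forms. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

An admissible control is a symmetric, bounded, piecewise continuous matrix function with

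$$
0\le K(t)\le\kappa_{\max},\qquad 2\le\kappa_{\max}\le\infty. \tag{6}
$$

The coordinate to be decompressed is $x_1$. The boundary conditions are

$$
\Sigma(0)=\Sigma_{\rm i}=1\oplus\Sigma_{\rm a},\qquad \Sigma(t_{\rm f})=\Sigma_{\rm f}=Y\oplus\Sigma_{\rm a}, \tag{7}
$$

with $K=\Sigma^{-1}$ at both ends, where jumps of $K$ are allowed. The auxiliary covariance $\Sigma_{\rm a}>0$ may be chosen freely. The case $d=1$ is the problem of Ref. [5].

The mean work on all the coordinates is $W=\frac12\int\operatorname{tr}(\Sigma\,dK)$. Set $A=\Sigma^{-1}-K$, so that $\dot\Sigma=A\Sigma+\Sigma A$. Integration by parts gives

$$
W=-\tfrac12\ln Y+W_{\rm irr},\qquad W_{\rm irr}=\int_0^{t_{\rm f}}dt\,\operatorname{tr}(A\Sigma A). \tag{8}
$$

We denote by $t_d^{\min}$ the infimum of $t_{\rm f}$ over $\Sigma_{\rm a}$ and $K$, and put $t_\infty^{\min}=\inf_dt_d^{\min}$. At fixed $t_{\rm f}$, $W_{\rm irr}^*$ is the infimum of $W_{\rm irr}$ over $d$, $\Sigma_{\rm a}$ and $K$. The acceleration relative to free diffusion is

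$$
\nu=t_{\rm free}/t_{\rm f}.
$$

### B. Backward evolution

Given $u\in\mathbb R^d$, solve $\dot w=Kw$ with $w(t_{\rm f})=u$, and define the matrix $\Phi$ by $w(0)=\Phi u$. Since $K\ge0$, the norm $|w|$ is non-decreasing and $\Phi$ is a contraction. Equation (5) gives $d(w^T\Sigma w)/dt=2|w|^2\le2|u|^2$. Hence

$$
\Sigma_{\rm f}\le\Phi^T\Sigma_{\rm i}\Phi+2t_{\rm f}. \tag{9}
$$

### C. Rotating traps

Our protocols have $n$ *soft* principal axes, with variances $\lambda_j(t)\in[\epsilon,Y]$, and $d-n$ *stiff* axes, with constant variance $\epsilon$. We only turn soft axes towards stiff ones:

$$
\Sigma=R\,[\operatorname{diag}(\lambda_j)\oplus\epsilon]\,R^T,\qquad R^T\dot R=\begin{pmatrix}0&-G^T\\G&0\end{pmatrix}, \tag{10}
$$

with $R(t)$ orthogonal. Substitution into Eq. (5) shows that this evolution is produced by

$$
K=R\begin{pmatrix}D&E^T\\E&1/\epsilon\end{pmatrix}R^T,\quad D=\operatorname{diag}\frac{2-\dot\lambda_j}{2\lambda_j},\quad E=-G\operatorname{diag}\frac{\lambda_j-\epsilon}{\lambda_j+\epsilon}. \tag{11}
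$$

Suppose that $\|G\|_{\rm op}\le\omega$ and $0\le\dot\lambda_j\le2(1-\chi)$ for some $\chi\in(0,1]$. Then $\chi/Y\le D\le1/\epsilon$ and $\|E\|_{\rm op}\le\omega$. The Schur complement $D-\epsilon E^TE$ is at least $\chi/Y-\epsilon\omega^2$, and therefore

$$
\epsilon\omega^2Y\le\chi\quad\Longrightarrow\quad0\le K\le\epsilon^{-1}+\omega. \tag{12}
$$

Equation (11) also gives the dissipation rate,

$$
\operatorname{tr}(A\Sigma A)=\sum_{j=1}^n\left[\frac{\dot\lambda_j^2}{4\lambda_j}+\frac{(\lambda_j-\epsilon)^2}{\lambda_j+\epsilon}(G^TG)_{jj}\right]. \tag{13}
$$

## III. Fixed number of coordinates

The idea is to arrange the auxiliary variances as the rungs of a ladder. Each principal variance climbs one rung, and the axes are permuted so that the whole increase ends up on $x_1$. The permutation is made of quarter turns, each of which exchanges one soft axis with a single stiff axis. There are two ways of providing the latter.

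*The particle provides the stiff axis.* Let $\kappa_{\max}$ be finite, $\epsilon=2/\kappa_{\max}$ and $\delta=(Y-\epsilon)/d$. Give $x_j$ the variance $\epsilon+(j-1)\delta$ for $2\le j\le d$. The protocol has three stages.

1. Compress $x_1$ to variance $\epsilon$ with stiffness $\kappa_{\max}$, keeping the other coordinates at equilibrium. This takes a time $\ln(\kappa_{\max}-1)/(2\kappa_{\max})\le t_*$.
2. Keep the principal variances fixed. With $d-1$ quarter turns, move the soft axis along $x_d$ to $x_1$, and then the one along $x_j$ to $x_{j+1}$ for $j=d-1,\dots,2$. Equation (12), with $\chi=1$, allows $\omega=(\epsilon Y)^{-1/2}\le\kappa_{\max}/2$. Each turn takes a time $t_*/\sqrt2$.
3. Switch the trap off for a time $\delta/2$.

After the second stage the variances are $(Y-\delta,\epsilon,\epsilon+\delta,\dots,Y-2\delta)$. The third adds $\delta$ to each, so Eq. (7) holds. Conversely, Eq. (5) implies $\operatorname{tr}\dot\Sigma\le2d$. Thus

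$$
\frac{Y-1}{2d}\le t_d^{\min}\le\frac{Y}{2d}+d\,t_*. \tag{14}
$$

*An auxiliary coordinate provides the stiff axis.* Let $\kappa_{\max}=\infty$, $n=d-1$ and $\delta=(Y-1)/n$. Take any $t_{\rm f}>\delta/2$ and put $\lambda_j=1+(j-1+t/t_{\rm f})\delta$. Initially, soft axis $j$ lies along $x_j$ and the stiff axis along $x_d$.

While the variances grow, perform $d$ quarter turns at angular velocity $\omega=\pi d/(2t_{\rm f})$. Move soft axis $n$ to $x_d$, then axis $j$ to $x_{j+1}$ for $j=n-1,\dots,1$, and finally axis $n$ to $x_1$. This realises Eq. (7). Condition (12) holds with $\chi=1-\delta/(2t_{\rm f})$ if $\epsilon$ is small enough.

The second protocol and the limit $\kappa_{\max}\to\infty$ of the first give the upper bound in Eq. (2). Appendix A proves that no protocol is faster.

## IV. Arbitrary number of coordinates

At finite $\kappa_{\max}$, successive quarter turns become too slow when $d$ is large. We therefore turn all the axes at once.

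### A. Cyclic protocol

Let $C$ be the cyclic shift of $\mathbb R^n$, with $Ce_j=e_{j+1}$ and $Ce_n=e_1$. On the unit circle, define

$$
g(e^{i\theta})=\theta(2\pi-\theta),\qquad0\le\theta<2\pi.
$$

Put $\Gamma=g(C)^{1/2}$. Let $\Omega$ act as $2i(\pi-\theta)$ on the eigenvector of $C$ with eigenvalue $e^{i\theta}\ne1$, and as zero on the invariant vector. The symmetry $\theta\to2\pi-\theta$ shows that $\Gamma$ is real symmetric and $\Omega$ is real antisymmetric. In dimension $d=2n$, and with $s=t/t_{\rm f}$, we take [14,15]

$$
R(s)=e^{sX}\left(e^{-s\Omega}\oplus1\right),\qquad X=\begin{pmatrix}\Omega&-\Gamma\\\Gamma&0\end{pmatrix}. \tag{15}
$$

For each $\theta\ne0$, the corresponding $2\times2$ block of $X$ has eigenvalues $-i\theta$ and $i(2\pi-\theta)$. On this block $e^X=e^{-i\theta}$, while $e^{-\Omega}=e^{2i\theta}$. The block with $\theta=0$ does not move. Differentiation shows that $R$ has the form (10), with $G=\Gamma e^{-s\Omega}/t_{\rm f}$. Consequently,

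$$
R(0)=1,\quad R(1)=C\oplus C^{-1},\quad G^TG=\frac{g(C)}{t_{\rm f}^2}\le\frac{\pi^2}{t_{\rm f}^2}. \tag{16}
$$

The matrix $g(C)$ is circulant, so all its diagonal entries equal

$$
g_n=\frac{4\pi^2}{n^3}\sum_{k=0}^{n-1}k(n-k)=\frac{2\pi^2}{3}\left(1-\frac1{n^2}\right). \tag{17}
$$

Now let $\kappa_{\max}$ be finite and $t_{\rm f}\ge t_*+\pi/\kappa_{\max}$. Choose

$$
\frac1\epsilon=\kappa_{\max}-\frac{\pi}{t_{\rm f}},\qquad\chi=\frac{t_*^2}{t_{\rm f}(t_{\rm f}-\pi/\kappa_{\max})}<1,\qquad n=\left\lceil\frac{\nu}{1-\chi}\right\rceil+1. \tag{18}
$$

Since $t_*\ge\pi/\kappa_{\max}$, we have $1/\epsilon\ge\kappa_{\max}/2\ge1$. The soft variances are

$$
\lambda_j=1+[j-1+p(s)]\delta,\qquad p(s)=s^{1+1/n},\qquad\delta=\frac{Y-1}{n}. \tag{19}
$$

For $j<n$, soft axis $j$ ends along $x_{j+1}$ with the initial variance of that coordinate. Axis $n$ ends along $x_1$ with variance $Y$, so Eq. (7) holds.

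Moreover, $\dot\lambda_j\le2\nu(n+1)/n^2\le2\nu/(n-1)\le2(1-\chi)$. With $\omega=\pi/t_{\rm f}$, we have $\epsilon\omega^2Y=\chi$ and $\epsilon^{-1}+\omega=\kappa_{\max}$. By Eq. (12), the protocol is admissible.

### B. Lower bound on the connection time

We now show that every fast protocol nearly reverses some direction. Take any admissible connection with $\nu>1$. The $d-1$ linear equations

$$
(\Phi u)_j=-u_j,\qquad j=2,\dots,d,
$$

have a solution with $|u|=1$. Write $u=(u_1,u_{\rm a})$ and $v=\Phi u=(v_1,-u_{\rm a})$.

When Eq. (9) is evaluated on $u$, the auxiliary terms cancel and leave $Yu_1^2-v_1^2\le2t_{\rm f}$. Also, $u_1^2-v_1^2=1-|v|^2\ge0$. It follows that

$$
v_1^2\le u_1^2\le\frac1\nu,\qquad|v|^2\ge1-\frac{2t_{\rm f}}{Y}. \tag{20}
$$

The vectors $u$ and $v$ thus lie within an angle $\arcsin\nu^{-1/2}$ of $(0,u_{\rm a})$ and $(0,-u_{\rm a})$, respectively. The angle between them is $\phi\ge2\arccos\nu^{-1/2}$.

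The unit vector $\hat w=w/|w|$ must cover this angle. Its speed satisfies

$$
|\dot{\hat w}|^2\le|K\hat w|^2\le\kappa_{\max}\hat w^TK\hat w=\kappa_{\max}\frac{d}{dt}\ln|w|.
$$

The Cauchy–Schwarz inequality and Eq. (20) then give

$$
\phi^2\le\kappa_{\max}t_{\rm f}\ln\frac1{|v|}\le\frac{\kappa_{\max}t_{\rm f}^2}{Y(1-1/\nu)}, \tag{21}
$$

where we used $-\ln(1-z)\le z/(1-z)$ and $2t_{\rm f}/Y<1/\nu$. Hence $t_{\rm f}\ge t_*f(\nu)$, where

$$
f(\nu)=\frac2\pi\sqrt{1-1/\nu}\,\arccos\nu^{-1/2}
$$

increases from $0$ to $1$.

Suppose that $\nu_*\equiv t_{\rm free}/t_*>1$. Any connection with $t_{\rm f}\le t_*$ has $\nu\ge\nu_*$. Together with the cyclic protocol, this yields

$$
t_*f(\nu_*)\le t_\infty^{\min}\le t_*+\frac{\pi}{\kappa_{\max}}\le t_*\left(1+\frac1{2\pi\nu_*}\right), \tag{22}
$$

which proves Eq. (3).

## V. Phase diagram and mean work

### A. Accessible states

As in Ref. [5], it is convenient to use $\tau_{\rm f}=\kappa_{\rm f}t_{\rm f}$, with $\kappa_{\rm f}=1/Y$. Let $\kappa_{\rm f}\to0$ at fixed, finite $\kappa_{\max}$. The border of the accessible region behaves in three different ways.

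1. Without auxiliary coordinates, it tends to the critical time $\tau_{\rm f}=1/2$ of Ref. [5].
2. With $d$ coordinates, it tends to $\tau_{\rm f}=1/(2d)$, by Eq. (14).
3. With $d$ unrestricted, it vanishes as $\pi\sqrt{\kappa_{\rm f}/\kappa_{\max}}$, by Eq. (22).

For example, take $\kappa_{\max}=50$ and $\kappa_{\rm f}=0.01$, so that $t_{\rm free}=49.5$. The first protocol of Sec. III takes a time $28.2$ in two dimensions and $23.0$ in three. Equation (22) gives $3.4<t_\infty^{\min}<4.6$.

### B. Minimum work

The precise form of Eq. (4) is

$$
1-\frac{c}{\sqrt\nu}\le\frac{W_{\rm irr}^*}{W_0}\le\frac1{1-\chi}+\frac3\nu, \tag{23}
$$

where $c$ is an absolute constant. The lower bound holds for $\nu\ge2$ and every $\kappa_{\max}$. The upper bound holds for $t_{\rm f}\ge t_*+\pi/\kappa_{\max}$, with $\chi$ given by Eq. (18). By taking a limit, it also holds for $\kappa_{\max}=\infty$, with $\chi=0$. Note that $\chi\to0$ as $t_*/t_{\rm f}\to0$.

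The upper bound comes from the cyclic protocol. Primes denote derivatives with respect to $s$. Equations (13), (16) and (19) give

$$
t_{\rm f}W_{\rm irr}\le g_n\int_0^1ds\sum_j\lambda_j+\frac\delta4\int_0^1ds\,p'^2\left(\frac1p+n-1\right).
$$

Using $p\le s$, $p'\le2$ and $\int_0^1ds\,p'^2/p\le4n$, we obtain

$$
t_{\rm f}W_{\rm irr}\le\frac{\pi^2}{3}n(Y+1)+2(Y-1). \tag{24}
$$

Since $t_{\rm f}W_0=\pi^2\nu(Y+1)/3$ and $n\le\nu/(1-\chi)+2$, the upper bound follows.

The lower bound is proved in Appendix B. There, an arbitrary protocol is placed beside a ladder that performs the opposite transformation. The pair forms a cycle up to the exchange of two coordinates. We show that this cycle costs at least twice as much as the ladder alone, to leading order.

In the window (4), the ratio of $W_0$ to the unconstrained optimum $W_{\rm u}$ exceeds $\pi^2\nu/3$. The relative cost of forbidding repulsive potentials therefore diverges with the acceleration, however many coordinates are used. The cyclic protocol attains $W_0$ asymptotically with $d\sim2\nu$, whereas Eq. (14) shows that $d\ge\nu$ is needed for any connection.

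## VI. Conclusions

A harmonic trap that is never repulsive can decompress a Brownian particle faster than free diffusion, with no lasting change in the auxiliary coordinates. With arbitrarily many of them and a large acceleration, the minimum time is asymptotically $\pi$ times the geometric mean of the relaxation times $\gamma/\kappa_{\rm f}$ and $\gamma/\kappa_{\max}$. The upper bound on the stiffness, irrelevant to decompression in one dimension, thus sets the speed limit. Well between this limit and the free diffusion time, the minimum irreversible work follows the inverse square law (4).

Both constants come from the function $\theta(2\pi-\theta)$. Its maximum $\pi^2$ determines the time, and its mean $2\pi^2/3$ determines the work. Rescaling each auxiliary coordinate by the square root of its relative friction [8] preserves both the work and the condition $K\ge0$. Equation (2) and the lower bound in Eq. (23) therefore hold for auxiliary coordinates of any friction.

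We have not determined the minimum work at fixed $d$, or its sharp value when $t_{\rm f}$ is comparable to $t_*$ or $t_{\rm free}$. Our proofs do not cover anharmonic potentials or inertia.

## Appendix A: Minimum time for a fixed number of coordinates

Put $h=2t_{\rm f}$. Suppose, for a contradiction, that a connection exists with $h<Y/d$ and $h<(Y-1)/(d-1)$.

Let $\alpha_j$ and $\beta_j$ be the eigenvalues of $\Sigma_{\rm i}$ and $\Sigma_{\rm f}$, in increasing order. Since $\Sigma_{\rm i}\le\Sigma_{\rm f}$ and $\Phi$ is a contraction, Eq. (9) and the min–max principle give $\alpha_j\le\beta_j\le\alpha_j+h$.

By Eq. (7), $\Sigma_{\rm f}$ has one more eigenvalue above $\lambda$ than $\Sigma_{\rm i}$ if $\lambda\in[1,Y)$, and the same number otherwise. The intervals $[\alpha_j,\beta_j)$ therefore partition $[1,Y)$. None is empty, because $(d-1)h<Y-1$. Thus $\alpha_1=1$ and $\beta_d=Y$.

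Define $q_j=h-(\beta_j-\alpha_j)\ge0$, $b=\alpha_d$ and $\sigma=q_d$. Our assumptions imply

$$
\sum_jq_j=dh-(Y-1)<1,\qquad b-\sigma=Y-h>1. \tag{A1}
$$

We derive two incompatible bounds on $L=\int_0^{t_{\rm f}}dt\operatorname{tr}K$.

Take $u=e_1$ in Sec. II B, and write $v=\Phi e_1=(v_1,v_{\rm a})$ and $\eta=1-|v|^2$. From $|Kw|^2\le(\operatorname{tr}K)\,w^TKw$ and the Cauchy–Schwarz inequality,

$$
|v_{\rm a}|^2\le|v-e_1|^2\le L\int_0^{t_{\rm f}}dt\,w^TKw=\frac{L\eta}{2}. \tag{A2}
$$

This is a continuous version of Halperin's estimate for products of projections [18]. Evaluating Eq. (9) on $e_1$ gives

$$
b-\sigma\le1-\eta+(b-1)|v_{\rm a}|^2. \tag{A3}
$$

Inserting $|v_{\rm a}|^2\le1-\eta$ yields $\eta\le\sigma/b$. Inserting Eq. (A2) instead yields

$$
0<b-1-\sigma\le\eta\left[\frac{(b-1)L}{2}-1\right].
$$

The bracket must be positive, so $\eta$ may be replaced by $\sigma/b$. Rearranging gives $b-\sigma\le\sigma L/2$, and hence $\sigma L>2$.

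On the other hand, $\det\Phi=e^{-L}$, and $\Sigma_{\rm f}-h$ has the positive eigenvalues $\alpha_j-q_j$. Taking determinants in $\Sigma_{\rm f}-h\le\Phi^T\Sigma_{\rm i}\Phi$ and using Eq. (A1), we find

$$
e^{-2L}\ge\prod_j\left(1-\frac{q_j}{\alpha_j}\right)\ge\Big(1-\sum_{j<d}q_j\Big)\left(1-\frac\sigma b\right)\ge\frac{\sigma}{1+\sigma}.
$$

Therefore $2\sigma L\le\sigma\ln(1+1/\sigma)\le1$. This contradiction completes the proof of Eq. (2).

## Appendix B: Lower bound on the work

Throughout this appendix, integrals run over $s\in[0,1]$, and the constants in $O(\cdot)$ are absolute.

### 1. Completion to a cycle

Consider any admissible connection with $\nu\ge2$. Define $B$ by $B'=t_{\rm f}AB$ and $B(0)=\Sigma_{\rm i}^{1/2}$, as in Ref. [16]. Then $BB^T=\Sigma$, so $B(1)=\Sigma_{\rm f}^{1/2}Q$ for an orthogonal matrix $Q$. Furthermore,

$$
\int\|B'\|^2=t_{\rm f}W_{\rm irr},\qquad B^TB'=t_{\rm f}(1-B^TKB). \tag{B1}
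$$

In particular, $B^TB'$ is symmetric and $(B^TB)'\le2t_{\rm f}$.

Put

$$
n=\lfloor\nu\rfloor,\qquad\delta=\frac{Y-1}{n}\ge2t_{\rm f},\qquad a_n=\frac{\pi^2}{3}n(Y+1).
$$

Let $V$ consist of the first $n$ columns of the matrix (15). It satisfies $V^TV=1$, $V^TV'=0$ and $V'^TV'=g(C)$. We compare $B$ with the descending ladder

$$
\hat B=VN^{1/2},\qquad N=\operatorname{diag}(N_j),\qquad N_j=1+[n-j+(1-s)^2]\delta.
$$

This is only a comparison curve and need not come from a trap. We have $N\le Y$, $N_j'^2/(4N_j)\le\delta$ and $\operatorname{tr}N=n(Y+1)/2+O(Y)$. Thus, uniformly in $s$,

$$
g_n\operatorname{tr}N=a_n+O(Y),\qquad\|\hat B'\|^2=g_n\operatorname{tr}N+\sum_j\frac{N_j'^2}{4N_j}=a_n+O(Y). \tag{B2}
$$

Let $\mathcal B=B\oplus\hat B$ and $M=\mathcal B^T\mathcal B$, and let $P$ project onto the last $n$ coordinates of $\mathbb R^{d+n}$. The matrix $\mathcal B^T\mathcal B'$ is symmetric, and

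$$
\mathcal A\equiv\int\|\mathcal B'\|^2=t_{\rm f}W_{\rm irr}+a_n+O(Y),\qquad M'\le\delta\,[1-(3-2s)P]. \tag{B3}
$$

The matrix $CN(1)C^T$ equals $N(0)$ with its first entry changed from $Y$ to $1$. This is the opposite of the change in Eq. (7). Let $S$ exchange coordinates $1$ and $d+1$, in either the row or the column space. Then

$$
\mathcal B(1)=S\mathcal B(0)U,\qquad U=SU_0,\qquad U_0=Q\oplus C. \tag{B4}
$$

Hence $M(1)=U^TM(0)U$ and $\|U-U_0\|=2$.

### 2. Cost of the rotation $U$

Write $U=-e^{iH}$, with $H$ Hermitian and its spectrum in $[-\pi,\pi)$, so that $g(U)=\pi^2-H^2$. Set $Z=\mathcal Be^{-isH}$. Since $\mathcal B^T\mathcal B'$ is symmetric, the cross term in $\|Z'\|^2$ vanishes, and

$$
\|Z'\|^2=\|\mathcal B'\|^2+\operatorname{tr}(MH^2),\qquad\|Z\|^2=\operatorname{tr}M.
$$

Introduce the projection $\Pi=(1-S)/2$ and the matrix $J=\Pi\mathcal B(0)$, for which $\|J\|^2=(Y+1)/2\le Y$. Equation (B4) gives $Z(1)=-SZ(0)$, so $Z-J$ takes opposite values at the two ends. Wirtinger's inequality for antiperiodic functions then states that

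$$
\int\|Z'\|^2\ge\pi^2\int\|Z-J\|^2.
$$

Now $\|Z-J\|^2\ge\|Z\|^2-2\|J\|\,\|\Pi Z\|$, and $\|\Pi Z\|=\|\Pi\mathcal B\|\le\sqrt Y+\sqrt{\mathcal A}$. Combining these relations,

$$
\mathcal A\ge\int\operatorname{tr}[Mg(U)]-2\pi^2\left(Y+\sqrt{Y\mathcal A}\right). \tag{B5}
$$

### 3. Effect of the constraint

Set $a=2\pi^2/\sqrt n$ and $\rho=g/\sqrt{g+a}$, so that $g-a\le\rho^2\le g$. The Hermitian matrix $r=\rho(U)$ commutes with $U$. Consequently, $\operatorname{tr}(rMrM)$ has the same value at both ends, and

$$
\int\operatorname{tr}(rMrM')=0.
$$

Since $rMr\ge0$, the bound on $M'$ in Eq. (B3) gives

$$
\int\operatorname{tr}[Mg(U)]\ge\int\operatorname{tr}(rMr)\ge\int(3-2s)\operatorname{tr}(rMrP). \tag{B6}
$$

To estimate the last trace, we replace $U$ by $U_0$. If a function $F$ on the unit circle has Lipschitz constant $\ell$ for the chordal distance, then

$$
\|F(U)-F(U_0)\|\le\ell\,\|U-U_0\|=2\ell.
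$$

Indeed, let $y$ and $y_0$ run over orthonormal eigenbases of $U$ and $U_0$, with eigenvalues $z$ and $z_0$. The entries of $F(U)-F(U_0)$ are $[F(z)-F(z_0)]\langle y,y_0\rangle$, and those of $U-U_0$ are $(z-z_0)\langle y,y_0\rangle$.

We may take $\ell=\pi^2$ for $g$, because $|dg/d\theta|\le2\pi$ and the shorter arc is at most $\pi/2$ times its chord. Since $0\le d\rho/dg\le a^{-1/2}$, we may take $\ell=\pi^2/\sqrt a$ for $\rho$. As $U_0$ commutes with $P$, it follows that $\|(1-P)rP\|^2\le4\pi^4/a$.

Extend $N$ by zero to $\mathbb R^{d+n}$. Then $N\le M$, $N\le YP$, $\|N\|\le Y\sqrt n$ and $\operatorname{tr}[Ng(U_0)]=g_n\operatorname{tr}N$. Therefore

$$
\begin{aligned}
\operatorname{tr}(rMrP)&\ge\operatorname{tr}(Nr^2)-Y\|(1-P)rP\|^2\\
&\ge\operatorname{tr}[Ng(U)]-anY-4\pi^4Y/a\\
&\ge g_n\operatorname{tr}N-6\pi^2Y\sqrt n.
\end{aligned} \tag{B7}
$$

Since $\int(3-2s)=2$, Eqs. (B2) and (B5)–(B7) yield

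$$
\mathcal A+2\pi^2\sqrt{Y\mathcal A}\ge2a_n-O(Y\sqrt n). \tag{B8}
$$

If $t_{\rm f}W_{\rm irr}\le a_n$, Eq. (B3) gives $\mathcal A=O(nY)$. Equations (B3) and (B8) then imply

$$
t_{\rm f}W_{\rm irr}\ge a_n-O(Y\sqrt n).
$$

If $t_{\rm f}W_{\rm irr}>a_n$, this inequality holds trivially. Dividing by $t_{\rm f}W_0=\pi^2\nu(Y+1)/3$ and using $\nu-1<n\le\nu$ proves the lower bound in Eq. (23).
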